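# Strategy-proofness and partial unanimity in division problems with general preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A divisible commodity is to be fully allocated among $n$ agents whose preferences have a unique peak and are otherwise arbitrary, possibly discontinuous. We ask how much of *unanimity* is compatible with *strategy-proofness* and the *equal division lower bound*. We construct a measurable rule with the last two properties that is unanimous on a convex set of peak profiles of dimension greater than $n-2\sqrt n$. We prove that no measurable rule with these properties exceeds dimension $n-\sqrt{2n}$. Without measurability, we obtain the bound $n-1-\log_2 n$. If *non-bossiness* is added, the rule selects at most $2^{n(n-1)}$ allotments in all, and $n!$ can be attained.

## 1 Introduction

In a division problem, a fixed amount of a commodity must be shared and none of it can be discarded. When preferences are single-peaked, the uniform rule is efficient, strategy-proof, and leaves nobody worse off than equal division (Sprumont, 1991). Efficient, strategy-proof and symmetric rules cease to exist once the domain is enlarged even moderately (Ching and Serizawa, 1998; Massó and Neme, 2001).

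Arribillaga and Bonifacio (2025) study the domain of all preferences with a unique peak. Their Theorem 1 says that efficiency, strategy-proofness, and the equal division lower bound are incompatible there. They recover possibility by making two concessions. Strategy-proofness is weakened to non-obvious manipulability (Troyan and Morrill, 2020). Efficiency is weakened to "unanimity": whenever the peaks add up to the endowment, everybody receives their peak. The resulting "agreeable" rules satiate a coalition whose peaks add up to its share of equal division, and give equal division to everyone else.

We ask how far one can go without the first concession. The peak profiles to which unanimity applies form a simplex of dimension $n-1$. On how large a convex part of this simplex can a strategy-proof rule that meets the equal division lower bound be unanimous? With two or three agents, only on a single point. With many agents, almost all of the dimensions can be kept.

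Our results are the following. If such a rule is unanimous on a convex set, that set has dimension at most $n-1-\log_2 n$ (Theorem 1). If the rule is measurable, the dimension is at most $n-\sqrt{2n}$ (Theorem 2). Conversely, we construct measurable "array" rules that reach dimension $n+1-\lceil 2\sqrt n\rceil$ (Theorem 3). Among measurable rules, then, the number of dimensions that must be given up is of order exactly $\sqrt n$. The constant lies between $\sqrt2$ and $2$, and we do not determine it.

The construction lets some agents set the terms on which others trade, and this feature cannot be avoided. A strategy-proof and non-bossy rule that meets the lower bound has at most $2^{n(n-1)}$ outcomes, and some such rule has $n!$ (Theorem 4). The negative results use discontinuous preferences, which the general domain contains. The constructions are valid on the whole domain.

The closest earlier results measure the failure of strategy-proof rules in exchange economies. Hurwicz and Walker (1990) show that continuous dominant-strategy mechanisms are generically inefficient. Barberà and Jackson (1995) show that strategy-proofness, with individual rationality and auxiliary conditions, confines trade to finitely many prespecified proportions. For unrestricted preferences over finitely many objects, Root and Ahn (2020) describe group strategy-proof mechanisms through their two-agent restrictions. To our knowledge, neither the dimension nor the number of outcomes studied here has been estimated before.

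Several ingredients are borrowed. Setting one group's terms of trade from the reports of others is a familiar device (Córdoba and Hammond, 1998; Baliga and Vohra, 2003). Our row and column equations are the parity checks of a product code (Elias, 1954). In the proof of Theorem 2, the first step adapts Vitali's argument on non-measurable sets, and the last resembles the rank count for locally recoverable codes in Gopalan et al. (2012).

Section 2 presents the model and two lemmas. Section 3 proves the bounds on dimension. Section 4 introduces array rules and then considers non-bossy rules. Section 5 concludes.

## 2 Preliminaries

Let $N=\{1,\dots,n\}$, with $n\ge2$, be the set of agents and let $\Omega>0$ be the social endowment. Write $e=\Omega/n$. Let $\mathcal U$ be the set of complete and transitive relations $R_i$ on $\mathbb R_+$ that have a unique best amount, the **peak** $t(R_i)$. The strict part of $R_i$ is $P_i$. An **economy** is a profile $R\in\mathcal U^n$. The set of **allotments** is $X=\{x\in\mathbb R^n_+:\sum_i x_i=\Omega\}$, and a **rule** is a function $\varphi:\mathcal U^n\to X$.

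We consider the following properties.

**Strategy-proofness:** $\varphi_i(R)\mathrel{R_i}\varphi_i(R_i',R_{-i})$ for all $R$, $i$, and $R_i'$.

**Equal division lower bound:** $\varphi_i(R)\mathrel{R_i}e$ for all $R$ and $i$.

**Unanimity on $K\subseteq X$:** If $(t(R_1),\dots,t(R_n))\in K$, then $\varphi_i(R)=t(R_i)$ for all $i$.

Unanimity is the case $K=X$, and it is implied by efficiency.

Our last property is a regularity condition. A family of economies $(R^\theta)$, indexed by an open subset of a Euclidean space, is **Borel** if, for each $i$, the peak $t(R_i^\theta)$ is a Borel function of $\theta$ and $R_i^\theta$ is represented by a utility function $u_i(\theta,a)$ that is jointly Borel in $\theta$ and the amount $a$.

**Measurability:** For each Borel family, $\theta\mapsto\varphi(R^\theta)$ is Lebesgue measurable.

An amount $a$ is **acceptable** for $i$ if $a\mathrel{R_i}e$. An agent **trades** if they receive an amount other than $e$. For $a,b\in[0,\Omega]$, let $\langle a,b\rangle$ be the preference that ranks $a$ first, then $b$, then $e$, skipping any amount already ranked, and is indifferent among all remaining amounts. Write $\langle a\rangle=\langle a,a\rangle$. Under the equal division lower bound, an agent who reports $\langle a,b\rangle$ receives $a$, $b$, or $e$.

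Following the option-set method of Barberà and Peleg (1990), define the **menu** of $i$ at $R_{-i}$ by
$$M_i(R_{-i})=\{\varphi_i(R_i',R_{-i}):R_i'\in\mathcal U\}.$$
Strategy-proofness says that each agent receives a best element of their menu.

**Lemma 1.** *Let $\varphi$ satisfy strategy-proofness and the equal division lower bound. If each agent other than $i$ has at most countably many acceptable amounts at $R_{-i}$, then $M_i(R_{-i})$ is finite.*

*Proof.* The other agents receive acceptable amounts and $i$ receives the remainder, so the menu is at most countable. Suppose it is infinite, with distinct elements $a_1,a_2,\dots$. Choose $p\in[0,\Omega]$ outside the menu. Give utility $2$ to $p$, utility $1-1/k$ to $a_k$, and utility $0$ to every other amount. This preference belongs to $\mathcal U$ and has no best element in the menu, a contradiction. $\square$

The second lemma says that if a group always trades together or not at all, then its members choose their amounts independently of one another.

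**Lemma 2.** *Let $\varphi$ satisfy strategy-proofness and the equal division lower bound. Fix a nonempty $D\subseteq N$, reports $R_{-D}$, and $y,y'\in([0,\Omega]\setminus\{e\})^D$. Call an economy **mixed** if the agents outside $D$ report $R_{-D}$ and each $i\in D$ reports one of $\langle y_i\rangle$, $\langle y_i'\rangle$, $\langle y_i,y_i'\rangle$, $\langle y_i',y_i\rangle$. Assume that:*

*(i) for each $w\in\{y,y'\}$, the members of $D$ receive $w$ when each $i\in D$ reports $\langle w_i\rangle$;*

*(ii) at each mixed economy, either all members of $D$ trade or none does.*

*Then, for each $j\in D$, there is a mixed economy at which $j$ receives $y_j$ and each $i\in D\setminus\{j\}$ receives $y_i'$.*

*Proof.* Let $R_j=\langle y_j,y_j'\rangle$ and let $R_i=\langle y_i',y_i\rangle$ for $i\in D\setminus\{j\}$. We show that every member of $D$ receives their peak at $R$.

Fix $i\in D$ and take $w\in\{y,y'\}$ with $w_i=t(R_i)$. Start from the economy in which each $k\in D$ reports $\langle w_k\rangle$. By (i), all members of $D$ trade. Now switch the agents $k\in D\setminus\{i\}$ to $R_k$, one at a time. If $k$ trades just before switching, then $k$ receives $w_k$. Since $w_k\mathrel{P_k}e$, strategy-proofness implies that $k$ trades just after switching. By (ii), so does every member of $D$.

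At the end, $i$ reports $\langle w_i\rangle$ against $R_{-i}$ and trades. Hence $w_i\in M_i(R_{-i})$, and so $\varphi_i(R)=w_i$. $\square$

## 3 Negative results with unanimity

Let $K\subseteq X$ be a nonempty convex set, and write its dimension as $n-r$. Let $V$ be the linear span of $\{x-y:x,y\in K\}$ and let $W=V^\perp\subseteq\mathbb R^n$. Thus $W$ consists of the linear forms that are constant on $K$, and $\dim W=r$. For $S\subseteq N$, let $\mathbf 1_S$ be its indicator vector and put
$$\sigma_S(x)=\sum_{i\in S}(x_i-e).$$
The function $\sigma_S$ is constant on $K$ if and only if $\mathbf 1_S\in W$. In particular, $\mathbf 1_N\in W$. In the terminology of Arribillaga and Bonifacio (2025), $S$ is **agreeable** at the peak profile $x$ if $\sigma_S(x)=0$.

Say that $D\subseteq N$ is **determined** if no nonzero vector of $V$ has its support in $D$. Within $K$, the amounts of a determined group can be computed from the amounts of the other agents.

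If $D$ is determined, the restriction map $W\to\mathbb R^D$ is onto. Otherwise, some nonzero vector supported in $D$ would be orthogonal to $W$ and would therefore lie in $V$. Consequently, if $D$ is determined and $W$ contains $\ell$ linearly independent vectors that vanish on $D$, then
$$|D|\le r-\ell. \tag{1}$$

Both theorems below are immediate when $r=n$. In their proofs we therefore assume $r<n$ and replace $K$ by its relative interior. "Almost every" refers to Lebesgue measure on the affine hull of $K$.

Our first bound needs no regularity. It implies that unanimity fails somewhere in every nonempty relatively open subset of $X$, so it contains Theorem 1 of Arribillaga and Bonifacio (2025).

**Theorem 1.** *If a rule satisfies strategy-proofness, the equal division lower bound, and unanimity on a convex set $K$ of dimension $n-r$, then $n\le 2^{r-1}$. That is, $\dim K\le n-1-\log_2 n$.*

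*Proof.* Choose $x\in K$ such that $\sigma_S(x)\ne0$ whenever $\mathbf 1_S\notin W$. Almost every $x$ will do. Let $\mathcal Z=\{S:\sigma_S(x)=0\}$, and let $Z\subseteq W$ be the span of the indicator vectors of its members. Take a basis $\mathbf 1_N,\mathbf 1_{S_2},\dots,\mathbf 1_{S_k}$ of $Z$.

Sort the agents into classes according to which of $S_2,\dots,S_k$ they belong to. There are at most $2^{k-1}$ classes. Every vector of $Z$ is constant on each class, so every member of $\mathcal Z$ is a union of classes.

**Claim: each class is determined.** Suppose that a nonzero $v\in V$ has its support $D$ inside a class. Scale $v$ so that $x+v\in K$ and
$$\sum_i|v_i|<|\sigma_S(x)|\quad\text{for each }S\notin\mathcal Z. \tag{2}$$
For $i\in D$ we have $\mathbf 1_{\{i\}}\notin W$, so $\{i\}\notin\mathcal Z$. By (2), both $x_i$ and $x_i+v_i$ differ from $e$.

We apply Lemma 2 with $y=(x+v)_D$ and $y'=x_D$, letting each $i\notin D$ report $\langle x_i\rangle$. Condition (i) holds by unanimity on $K$. For (ii), let $S$ be the set of traders at a mixed economy. Each $i\in S$ receives $x_i$ or $x_i+v_i$, so feasibility gives $|\sigma_S(x)|\le\sum_i|v_i|$. By (2), $S\in\mathcal Z$. Hence $S$ contains $D$ or is disjoint from it.

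Take $j\in D$. By Lemma 2, there is a mixed economy at which $j$ receives $x_j+v_j$ and every other trader $i$ receives $x_i$. Its set of traders $S$ belongs to $\mathcal Z$, and feasibility gives $\sigma_S(x)+v_j=0$. Thus $v_j=0$, a contradiction. This proves the Claim.

The vectors of $Z$ that vanish on a given class form a subspace of dimension $k-1$. By (1), each class has at most $r-k+1$ members. Therefore
$$n\le2^{k-1}(r-k+1)\le2^{k-1}2^{r-k}=2^{r-1}.\qquad\square$$

This argument leaves open the possibility that a few large, overlapping agreeable coalitions are enough to sustain unanimity. Our main negative result excludes this for measurable rules.

The idea is that an agent who trades can conceal their peak and go on trading. We let traders do so one after another, until no new trader appears. The coalition still trading must then have its amounts determined by the peaks of the other agents, so it must be small. Covering $N$ takes many such coalitions, and each imposes a new linear equation on $K$.

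**Theorem 2.** *If a measurable rule satisfies strategy-proofness, the equal division lower bound, and unanimity on a convex set $K$ of dimension $n-r$, then*
$$n\le 1+\frac{r(r-1)}2 .$$
*In particular, $\dim K\le n-\sqrt{2n}$.*

*Proof.* Let $\varphi$ be such a rule. For $A\subseteq N$ and $j\notin A$, say that **$A$ hides $j$** if some $v\in V$ with $v_j\neq0$ has its support in $A\cup\{j\}$. For each such pair, fix one such vector $v^{A,j}$. Let $\Gamma$ be the set of rational linear combinations of the coordinates of these finitely many vectors. It is a countable subgroup of $\mathbb R$.

Choose $\rho\in[0,\Omega]$ such that $m(\rho-e)+\sigma_S(x)\notin\Gamma$ for all $m\in\{1,\dots,n\}$, all $S$ with $\mathbf 1_S\in W$, and all $x\in K$. These functions $\sigma_S$ are constant on $K$, so only countably many values of $\rho$ are excluded. Taking $S=\emptyset$ shows that $\rho\ne e$.

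If $\mathbf 1_S\notin W$, then $\sigma_S$ is a nonconstant affine function on $K$, and it avoids any given countable set almost everywhere. Hence almost every $x\in K$ has the following property, for all $S\subseteq N$ and all $m\in\{0,\dots,n\}$:
$$m(\rho-e)+\sigma_S(x)\in\Gamma\quad\text{implies}\quad m=0\ \text{ and }\ \mathbf 1_S\in W. \tag{3}$$

Define the **masked** preference $[x_i]$ by the utility function
$$u(a)=\begin{cases}3&\text{if }a=\rho,\\ 2&\text{if }a\in x_i+\Gamma\text{ and }a\ne\rho,\\ 1&\text{if }a=e\text{ and }e\notin x_i+\Gamma,\\ 0&\text{otherwise.}\end{cases}$$
It belongs to $\mathcal U$ and depends on $x_i$ only through the coset $x_i+\Gamma$. Its acceptable amounts lie in the countable set $(x_i+\Gamma)\cup\{\rho,e\}$.

For $A\subseteq N$ and $x\in K$, let $R^A(x)$ be the economy in which each $i\in A$ reports $[x_i]$ and each $i\notin A$ reports $\langle x_i\rangle$. For each $A$, this is a Borel family indexed by $K$. The rest of the proof has four steps.

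**Step 1: if $A$ hides $j$, then $\varphi_j(R^A(x))\ne x_j$ for almost every $x\in K$.** Let $v=v^{A,j}$ and
$$E=\{x\in K:\varphi_j(R^A(x))=x_j\}.$$
The set $E$ is measurable because $\varphi$ is. Fix a point $y$ of the affine hull of $K$, and consider the positive integers $q$ such that $y+v/q\in E$.

In the economies $R^A(y+v/q)$, the reports of the agents other than $j$ do not depend on $q$. Indeed, $v_i/q\in\Gamma$ for $i\in A$, and $v_i=0$ for $i\notin A\cup\{j\}$. The distinct amounts $y_j+v_j/q$ therefore belong to one and the same menu of $j$. By Lemma 1, there are only finitely many such $q$.

It follows that the indicator functions of the translates $E-v/q$ converge pointwise to zero as $q\to\infty$. These translates lie in a common bounded set, and each has the same measure as $E$. By dominated convergence, $E$ has measure zero. This completes Step 1.

From now on, fix $x\in K$ that satisfies (3) and the conclusion of Step 1 for all pairs $(A,j)$. For each $A\subseteq N$, define
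$$S(A)=\{i\in N:\varphi_i(R^A(x))\in x_i+\Gamma\}.$$

**Step 2: the sets $S(A)$ have the following properties.**

(a) $S(\emptyset)=N$.

(b) $\mathbf 1_{S(A)}\in W$, and every agent outside $S(A)$ receives $e$ at $R^A(x)$.

(c) If $j\in S(A)\setminus A$, then $j\in S(A\cup\{j\})$.

(d) If $j\in S(A)\setminus A$, then $A$ does not hide $j$.

Property (a) follows from unanimity on $K$.

For (b), the equal division lower bound implies that each agent outside $S(A)$ receives $\rho$ or $e$. Suppose that $m$ of them receive $\rho$. Feasibility gives $m(\rho-e)+\sigma_{S(A)}(x)\in\Gamma$. By (3), $m=0$ and $\mathbf 1_{S(A)}\in W$.

For (c), agent $j$ has the same menu at $R^A(x)$ and at $R^{A\cup\{j\}}(x)$, and this menu meets $x_j+\Gamma$. When reporting $[x_j]$, the agent therefore receives $\rho$ or an element of $x_j+\Gamma$. By (b), no agent outside $S(A\cup\{j\})$ receives $\rho$. So in both cases $j\in S(A\cup\{j\})$.

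For (d), suppose that $A$ hides $j$. Then $\mathbf 1_{\{j\}}\notin W$, so $e\notin x_j+\Gamma$ by (3). At $R^A(x)$, agent $j$ reports $\langle x_j\rangle$ and receives an element of $x_j+\Gamma$, which must then be $x_j$. This contradicts the choice of $x$.

**Step 3: for each $B\subsetneq N$, there is $S\subseteq N$ such that $\mathbf 1_S\in W$ and $S\setminus B$ is nonempty and determined.** Start with $A_0=\emptyset$. As long as $S(A_\ell)\not\subseteq A_\ell\cup B$, choose
$$j_{\ell+1}\in S(A_\ell)\setminus(A_\ell\cup B)\quad\text{and set}\quad A_{\ell+1}=A_\ell\cup\{j_{\ell+1}\}.$$
By (a), at least one agent is chosen. The process stops at some $A_p$ with $S(A_p)\subseteq A_p\cup B$. Let $S=S(A_p)$. By (b), $\mathbf 1_S\in W$. By (c), $j_p\in S\setminus B$.

Suppose that a nonzero $v\in V$ has its support in $S\setminus B$, and hence in $A_p$. Let $j_\ell$ be the last member of this support to have been chosen. Then $A_{\ell-1}$ hides $j_\ell$. Since $j_\ell\in S(A_{\ell-1})\setminus A_{\ell-1}$, this contradicts (d). Hence $S\setminus B$ is determined.

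**Step 4: $n\le1+r(r-1)/2$.** Let $B_0=\emptyset$. While $B_{s-1}\ne N$, apply Step 3 to $B_{s-1}$ to obtain a set $S_s$, and put
$$D_s=S_s\setminus B_{s-1},\qquad B_s=B_{s-1}\cup S_s.$$
This partitions $N$ into nonempty determined sets $D_1,\dots,D_k$.

The vectors $\mathbf 1_{S_1},\dots,\mathbf 1_{S_{s-1}}$ belong to $W$ and vanish on $D_s$. They are linearly independent, because each of these sets contains an agent who is in none of the earlier ones. Taking $s=k$ in (1) gives $|D_k|\le r-k+1$. In particular, $k\le r$.

For $s<k$, the vector $\mathbf 1_N-\mathbf 1_{S_s}$ also belongs to $W$ and vanishes on $D_s$. It equals $1$ at an agent outside $B_s$, where the previous $s-1$ vectors vanish, so it is independent of them. By (1), $|D_s|\le r-s$. Adding up,
$$n=\sum_{s=1}^k|D_s|\le1+\sum_{s=1}^k(r-s)\le1+\frac{r(r-1)}2 .$$

Finally, $n\ge2$ forces $r\ge2$, and so $2n\le r^2-r+2\le r^2$. $\square$

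**Remark 1.** Measurability is used only in Step 1. All preferences that appear in the proofs have their peaks in $[0,\Omega]$, so both theorems remain true if peaks above the endowment are excluded from the domain.

## 4 Positive results restricting unanimity: array rules

We now show that Theorem 2 has the right order of magnitude. We then examine what is left when non-bossiness is required.

### 4.1 Array rules: definition and properties

Place the agents in distinct cells of an array with $g$ rows and $h$ columns, where $gh\ge n$. Some cells may be empty. We identify each row and column with the set of agents in it, and write $C(i)$ for the column of $i$.

Each agent is offered the amount that would make their column agreeable, given the peaks of its other members. Formally, the **offer** to $i$ at $R$ is
$$p_i(R)=|C(i)|\,e-\sum_{j\in C(i)\setminus\{i\}}t(R_j).$$
A row $G$ **agrees** at $R$ if:

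(i) $p_i(R)\ge0$ for each $i\in G$, and $\sum_{i\in G}p_i(R)=|G|\,e$;

(ii) $p_i(R)\mathrel{R_i}e$ for each $i\in G$.

**Array rule:** For each $R\in\mathcal U^n$ and each $i\in N$,
$$\varphi_i(R)=\begin{cases}p_i(R)&\text{if the row of $i$ agrees at $R$,}\\ e&\text{otherwise.}\end{cases}$$

Each row $G$ receives nonnegative amounts with total $|G|\,e$, so the outcome is an allotment. Offers are computed along columns, while trade takes place along rows.

**Example 1.** Let $n=4$ and $\Omega=4$. Take the rows $\{1,2\}$ and $\{3,4\}$, and the columns $\{1,3\}$ and $\{2,4\}$. Agents 1 and 2 are offered $2-t(R_3)$ and $2-t(R_4)$. Agents 3 and 4 are offered $2-t(R_1)$ and $2-t(R_2)$. Neither pair can influence its own offers. Nevertheless, all four agents receive their peaks whenever these are $(a,2-a,2-a,a)$ for some $a\in[0,2]$. $\Diamond$

**Theorem 3.** *Every array rule satisfies strategy-proofness, the equal division lower bound, and measurability. For each $n\ge2$, some array rule is unanimous on a convex set of dimension at least $n+1-\lceil2\sqrt n\rceil$.*

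*Proof.* The equal division lower bound follows from (ii). Along a Borel family, the offers are Borel functions and conditions (i) and (ii) define Borel sets, so the rule is measurable.

To see strategy-proofness, let $i$ belong to row $G$. Each column contains at most one member of $G$, so the offers to $G$ depend only on the reports of agents outside $G$. Agent $i$ therefore affects neither these offers, nor condition (i), nor condition (ii) for the other members of $G$. If one of those conditions fails, $i$ receives $e$ under every report. If they all hold, $i$ can obtain only $p_i(R)$ or $e$, and the truthful report yields a best one of the two.

Let $K$ be the set of $x\in X$ at which every row and every column is agreeable. Suppose the peak profile of $R$ is $x\in K$. The column equations give $p_i(R)=x_i$ for every $i$. The row equations then give (i), and (ii) holds because peaks are acceptable. Thus the rule is unanimous on $K$.

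The set $K$ consists of the nonnegative solutions of $g+h$ linear equations. The row equations and the column equations have the same sum, so the system has rank at most $g+h-1$. It has the strictly positive solution $(e,\dots,e)$. Hence $K$ is convex and $\dim K\ge n+1-g-h$.

Now let $s=\lceil2\sqrt n\rceil$, $g=\lfloor s/2\rfloor$, and $h=\lceil s/2\rceil$. Then $gh=\lfloor s^2/4\rfloor\ge n$ and $g+h=s$, which gives the stated dimension. $\square$

Let $d_n$ be the largest dimension of a convex set on which some measurable, strategy-proof rule meeting the equal division lower bound is unanimous. Theorems 2 and 3 give the following.

**Corollary 1.** *For each $n\ge2$,*
$$n-2\sqrt n<d_n\le n-\sqrt{2n}.$$

**Remark 2.** The exact bounds in Theorems 2 and 3 coincide for $n=2,3,4,5,6,8,9,12$, where $d_n=0,0,1,1,2,3,4,6$, respectively. For $n\le6$ and $n=9$, Theorem 1 shows that non-measurable rules can do no better.

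### 4.2 Non-bossy rules

Under an array rule, an agent can change the offers made to other rows while their own amount stays the same. The next property, due to Satterthwaite and Sonnenschein (1981), forbids such influence on the outcome.

**Non-bossiness:** For all $R$, $i$, and $R_i'$, if $\varphi_i(R_i',R_{-i})=\varphi_i(R)$, then $\varphi(R_i',R_{-i})=\varphi(R)$.

When it is imposed, the whole range of the rule becomes finite. No measurability is needed.

**Theorem 4.** *A rule that satisfies strategy-proofness, the equal division lower bound, and non-bossiness selects at most $2^{n(n-1)}$ distinct allotments. Some rule with these properties selects $n!$ distinct allotments and is unanimous on the set they form.*

*Proof.* Let $\varphi$ have the three properties. If $\varphi(R)=y$ and agent $i$ switches to $\langle y_i\rangle$, then $i$ still receives $y_i$ by strategy-proofness. By non-bossiness,
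$$\varphi(R)=y\quad\text{implies}\quad\varphi(\langle y_i\rangle,R_{-i})=y. \tag{4}$$

Fix $L\subsetneq N$ and amounts $x_L\in[0,\Omega]^L$. Let $F$ be the set of allotments selected at economies in which each $k\in L$ reports $\langle x_k\rangle$. For $y\in F$, let $T(y)$ be the set of agents outside $L$ who trade at $y$. A set $Y$ of pairs $(j,a)$, with $j\notin L$ and $a\ne e$, **hits** $y$ if $y_j=a$ for some $(j,a)\in Y$.

**Step 1: some set of at most $2^n-1$ pairs hits every $y\in F$ with $T(y)\ne\emptyset$.** Start with $Y=\emptyset$, and go through the nonempty sets $T\subseteq N\setminus L$ in order of nondecreasing size. On reaching $T$, let $F_T$ consist of those $y\in F$ with $T(y)=T$ that are not yet hit. If $F_T$ is nonempty, fix $j\in T$ and add to $Y$ all pairs $(j,y_j)$ with $y\in F_T$. At the end, $Y$ hits every $y\in F$ with $T(y)\neq\emptyset$. We show that at most $2^{|L|}$ pairs are added for each $T$.

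Fix $y'\in F_T$, and let $y\in F_T$ be arbitrary. We apply Lemma 2 to $D=T$ and the vectors $y_T$ and $y'_T$. Each $k\in L$ reports $\langle x_k\rangle$, and each agent outside $L\cup T$ reports $\langle e\rangle$. Condition (i) follows by applying (4) to the agents outside $L$, one at a time.

For (ii), let $z$ be the outcome at a mixed economy. Then $z\in F$ and $T(z)\subseteq T$. Each $i\in T$ receives $y_i$, $y_i'$, or $e$. Since neither $y$ nor $y'$ is hit on reaching $T$, neither is $z$. All nonempty proper subsets of $T$ have already been treated, so $T(z)$ is $\emptyset$ or $T$.

Lemma 2 now yields an allotment in which $j$ receives $y_j$, each $i\in T\setminus\{j\}$ receives $y'_i$, each $k\in L$ receives $x_k$ or $e$, and all other agents receive $e$. Since $y'$ is fixed, feasibility leaves at most $2^{|L|}$ possible values for $y_j$. Therefore
$$|Y|\le(2^{n-|L|}-1)\,2^{|L|}\le2^n-1.$$

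**Step 2: for each $L\subsetneq N$ and each $x_L$, at most $2^{n(n-1-|L|)}$ allotments in the range of $\varphi$ agree with $x_L$.** We use downward induction on $|L|$. If $|L|=n-1$, the statement follows from feasibility.

Let $|L|\le n-2$. By (4), every allotment in the range that agrees with $x_L$ belongs to $F$. At most one of them has no trader outside $L$. Each of the others is hit by a pair of $Y$, and that pair fixes one more coordinate. By the induction hypothesis, their total number is at most
$$1+(2^n-1)\,2^{n(n-2-|L|)}\le2^{n(n-1-|L|)}.$$
Taking $L=\emptyset$ proves the first statement of the theorem.

**Step 3: a rule with $n!$ outcomes.** We use the top trading cycles rule of Shapley and Scarf (1974), for $n$ agents who each own one object and have strict preferences over the objects. It gives every agent an object at least as good as their own. It gives every agent their favorite object when the favorites are distinct. It is strategy-proof (Roth, 1982) and non-bossy (Pápai, 2000).

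Fix distinct numbers $c_1,\dots,c_n\in[0,e]$. Agent $i$ owns token $i$, and receives the amount $e+c_j-c_i$ on ending up with token $j$. Every permutation of the tokens gives an allotment, and distinct permutations give distinct allotments. Given $R$, let each agent rank the tokens by the amounts they yield, breaking ties by index, and apply top trading cycles.

The resulting rule meets the equal division lower bound, because an agent's own token yields $e$. It is strategy-proof, because each agent's ranking of the tokens refines their preference over the corresponding amounts. It is non-bossy, because an agent's amount identifies their token. Finally, if the peak profile is one of the $n!$ allotments, then the favorite tokens are distinct and that allotment is selected. $\square$

**Remark 3.** Under non-obvious manipulability, non-bossiness has no such cost. Fix an order on coalitions in which larger ones come first. At each economy, take the first agreeable coalition, possibly empty, that contains no agent with peak $e$. Give its members their peaks and give $e$ to everyone else. This is an agreeable rule, so it is unanimous and non-obviously manipulable by Theorem 4 of Arribillaga and Bonifacio (2025). It clearly meets the equal division lower bound.

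It is also non-bossy. If an agent receives the same amount other than $e$ under two reports, then the two peak profiles coincide. If the agent receives $e$ under both, then they belong to neither selected coalition. Both coalitions are then eligible at both economies, and so they coincide.

## 5 Final remarks

Table 1 summarizes how much unanimity each incentive requirement allows on the domain $\mathcal U$.

| Requirements | Attainable dimension | Upper bound |
|---|---|---|
| Non-obvious manipulability, with or without non-bossiness | $n-1$ | $n-1$ |
| Strategy-proofness | $n+1-\lceil2\sqrt n\rceil$ | $n-1-\log_2n$ |
| Strategy-proofness and measurability | $n+1-\lceil2\sqrt n\rceil$ | $n-\sqrt{2n}$ |
| Strategy-proofness and non-bossiness | $0$ ($n!$ separate points) | $0$ (at most $2^{n(n-1)}$ points) |

*Table 1: Dimension of a convex set on which a rule meeting the equal division lower bound can be unanimous.*

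Three gaps remain. We have located $(n-d_n)/\sqrt n$ only between $\sqrt2$ and $2$; the first undecided case is $n=7$, where $d_7$ is $2$ or $3$. We do not know whether Theorem 2 holds without measurability, or for rules defined only on continuous preferences. Finally, we do not know whether the $n!$ outcomes of top trading cycles are the most that a rule in Theorem 4 can have.
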